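\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Consensusability of Linear Agents under Switching Directed Topology: An Exact Condition and the Minimal Order of Linear Relative-State Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus of identical continuous-time linear agents $(A,B)$ is studied under switching directed topologies which are only uniformly jointly quasi-strongly connected. All agents run the same linear time-invariant protocol, driven by the weighted sum of their relative states. Let $\nu$ be the number of Jordan blocks of $A$ on the imaginary axis, and let the rows of $W$ be the corresponding left eigenvectors. It is proved that every such topology admits a consensus protocol with $q$ internal states if and only if $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $q\ge\nu-\rank(WB)$. The case $q=0$ characterizes the agents served by the standard static protocol. Among single-input agents, these are exactly the high-order integrators, up to stable modes. The proposed protocol uses no absolute state and no exchange of internal states. Its gain depends on the number of agents and on bounds for the connectivity window and the weights. When the condition fails, one topology with unit weights and a positive dwell time defeats all protocols of order $q$ at once, even if internal states are exchanged. Three examples illustrate the condition.
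\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, consensusability, high-order integral agent, switching directed topology, minimal order.
\end{IEEEkeywords}

\section{Introduction}
Consensus is the basic coordination task of a multi-agent system: each agent compares its state with those of its neighbors, and all states are required to approach each other. For first-order integral agents, the problem is well understood even when the links are one-way and intermittent. A consensus is reached whenever the topology is uniformly jointly quasi-strongly connected, that is, whenever the links collected over each time window of a certain length contain a spanning tree \cite{Ren05,Moreau04}. Much effort has been spent on carrying this result over to agents with general linear dynamics $(A,B)$.

The standard protocol multiplies the weighted sum of relative states by a constant gain. Under a fixed topology with a spanning tree, a suitable gain exists exactly when $(A,B)$ is stabilizable \cite{Ma10}. Under jointly connected \emph{undirected} topologies, controllable and marginally stable agents are treated in \cite{Su12}. Controllable agents whose instability is below a topology-dependent threshold are treated in \cite{Wang19} and, with a leader, in \cite{Chen26}. Hence, in the undirected case, a static gain is available for every controllable agent without exponentially unstable modes.

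The results for jointly connected \emph{directed} topologies need something more. In \cite{Scardovi09}, either $B$ is invertible or the agents exchange the states of full-order controllers. In \cite{Qin14}, $B$ has full row rank. The sufficient conditions in \cite{Qin18} involve an additional algebraic requirement or slow switching, and the distributed observer in \cite{Koo26} has coupling matrices which commute with $A$. Cheng, Hou and Tan \cite{Cheng13} ask whether the first-order theorem has a counterpart for high-order integral and general linear agents. They obtain one by an exact reduction to first-order agents. Their reduction requires each agent to feed back its own absolute state, and this feedback replaces the agents' free motion by a stationary limit. Two questions remain. For which agents does joint connectivity suffice when only relative states are available? If a static gain is not enough, how much memory is needed?

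This paper answers both questions for identical linear time-invariant protocols. Let $W$ collect the left eigenvectors of the $\nu$ Jordan blocks of $A$ on the imaginary axis. For a stabilizable agent without exponentially unstable modes, the least protocol order which suffices for every uniformly jointly quasi-strongly connected topology is
\begin{displaymath}
q^*=\nu-\rank(WB).
\end{displaymath}
For any other agent, no order suffices. Thus a static gain requires the Popov--Belevitch--Hautus (PBH) rank test to hold for all imaginary eigenvalues \emph{together}, rather than one at a time. High-order integrators pass this test, and they are essentially the only single-input agents that do. The harmonic oscillator fails it. Unlike the gains in \cite{Scardovi09,Cheng13}, the gain designed here depends on bounds for the network.

The design combines the reduced variable of \cite{Cheng13} with low-gain scaling, which is known from fixed-topology consensus \cite{Seo09}. Related scalings are used for persistently excited systems \cite{Chitour10}. The main difficulty is the necessity part, because the network size, the window and the dwell time have to be fixed before the gain, which may be arbitrarily small or large in different directions. This is overcome by placing the agents in a square array and exploiting the linear independence of ridge functions, a classical theme in approximation theory \cite{Pinkus15}.

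Section \ref{sec:problem} formulates the problem. Section \ref{sec:main} gives the protocol and proves the exact condition. Section \ref{sec:ext} treats absolute feedback and time-varying gains. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

Regarding notation, $\jmath=\sqrt{-1}$; $\|\cdot\|$ is the Euclidean norm or the induced matrix norm; $\rho(\cdot)$ is the spectral radius; and $X^+$ is the Moore--Penrose inverse. For a family $z=(z_i)$ with one vector per agent, $[z]=\max_{i,j}\|z_i-z_j\|$. A $\delta$-net is a finite set of unit vectors such that every unit vector is within distance $\delta$ of one of them.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
The topology of a network of $N$ agents is described by weights $\alpha_{ij}(t)\ge0$ with $\alpha_{ii}=0$. If $\alpha_{ij}(t)>0$, the graph at time $t$ has an edge from $j$ to $i$, and agent $i$ is said to \emph{listen to} agent $j$. The Laplacian matrix is $L(t)$. A graph is quasi-strongly connected if some node, called a root, has a directed path to every other node. The following class of topologies is the one used in \cite{Cheng13}.

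\begin{Def}
A topology is \emph{admissible} if it switches among finitely many weighted graphs, its dwell times have a lower bound $\tau_D>0$, and, for some $T>0$, the union graph over every interval $[t,t+T)$ is quasi-strongly connected.
\end{Def}

The positive result holds for larger classes. Given positive $T,\mu,\bar\alpha$, let $\mathcal U(N,T,\mu,\bar\alpha)$ consist of all measurable weights $0\le\alpha_{ij}(t)\le\bar\alpha$ such that, for every $t$, the edges with $\int_t^{t+T}\alpha_{ij}\ge\mu$ form a quasi-strongly connected graph. Every admissible topology lies in such a class: enlarge its window by $2\tau_D$, and let $\mu$ be $\tau_D$ times its smallest positive weight.

The agents and their measurements are
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_j\alpha_{ij}(t)(x_j-x_i),
\end{equation}
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. A \emph{protocol of order $q$} is given by constant real matrices as
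\begin{equation}\label{eq:protocol}
\dot\eta_i=H\eta_i+G\zeta_i,\qquad u_i=C\eta_i+K\zeta_i,\qquad \eta_i\in\mathbb R^q .
\end{equation}
For $q=0$, this is the standard static protocol $u_i=K\zeta_i$. With $\xi_i=(x_i^T,\eta_i^T)^T$, the closed loop is
\begin{equation}\label{eq:closed}
\dot\xi_i=\bar A\xi_i+M\sum_j\alpha_{ij}(t)(\xi_j-\xi_i),
\end{equation}
where
\begin{equation}\label{eq:AM}
\bar A=\begin{pmatrix}A&BC\\0&H\end{pmatrix},\quad
M=\begin{pmatrix}B&0\\0&I_q\end{pmatrix}\bar K,\quad
\bar K=\begin{pmatrix}K&0\\G&0\end{pmatrix}.
\end{equation}
Allowing an arbitrary $\bar K$ means that neighbors also exchange their internal states. This larger class is called the \emph{protocols with exchange}.

\begin{Def}\label{def:cons}
A protocol \emph{solves the consensus problem} under a topology if $[\xi(t)]\to0$ for all initial states.
\end{Def}

For each eigenvalue of $A$ on the imaginary axis, including zero, take a basis of its left eigenspace. Stack all these row vectors into $W\in\mathbb C^{\nu\times n}$. The number $q^*=\nu-\rank(WB)$ does not depend on the chosen bases. The conditions of interest are
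\begin{itemize}
\item[(C1)] $(A,B)$ is stabilizable;
\item[(C2)] $A$ has no eigenvalue with positive real part;
\item[(C3)] $q\ge q^*$.
\end{itemize}

Two preliminary results are needed. The first is the first-order consensus theorem \cite{Moreau04}, in a form which is uniform in a small gain.

\begin{lem}\label{lem:first}
For each class $\mathcal U(N,T,\mu,\bar\alpha)$ there are $c_0,\gamma>0$ such that, for every topology in the class and every $\kappa\in(0,1]$, the solutions of $\dot z_i=\kappa\sum_j\alpha_{ij}(t)(z_j-z_i)$ satisfy
\begin{displaymath}
[z(t)]\le c_0e^{-\gamma\kappa(t-t')}[z(t')],\qquad t\ge t'.
\end{displaymath}
\end{lem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{lem}[Berger and Wang \cite{Berger92}]\label{lem:BW}
Let $\Sigma$ be a bounded set of square matrices of one size, and let $\Sigma^k$ be the set of products of $k$ of its elements. Then
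\begin{displaymath}
\lim_{k\to\infty}\sup_{\Phi\in\Sigma^k}\|\Phi\|^{1/k}=\limsup_{k\to\infty}\sup_{\Phi\in\Sigma^k}\rho(\Phi)^{1/k}.
\end{displaymath}
\end{lem}

\section{Consensus Protocol and Consensusability Analysis}\label{sec:main}
\subsection{Relative-State Based Consensus Protocol}
In this subsection, (C1)--(C3) are assumed. If $\nu=0$, then $A$ is Hurwitz, and it suffices to take $H=-I_q$ and all other matrices zero. So let $\nu\ge1$.

Let $A_0$ be the upper triangular Jordan matrix formed by the imaginary-axis blocks of $A$. Block $\ell$ has size $n_\ell$ and eigenvalue $\jmath\omega_\ell$, $\ell=1,\cdots,\nu$. Choose $P$ of full row rank with $PA=A_0P$, such that the rows of blocks with $\omega_\ell=0$ are real and the other blocks of rows occur in conjugate pairs. The last rows of the blocks of $P$ can be taken as $W$. Put $\Lambda=\diag(\jmath\omega_1,\cdots,\jmath\omega_\nu)$.

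The vectors $(\Lambda+hI)^{-1}WBf$, with $h>0$ and $f\in\mathbb R^m$, span $\mathbb C^\nu$. Indeed, suppose that $v^T(\Lambda+hI)^{-1}WB=0$ for all $h>0$. Partial fractions give $\sum_{\ell:\,\omega_\ell=\omega}v_\ell W_\ell B=0$ for each $\omega$, where $W_\ell$ is the $\ell$th row of $W$. Then $v=0$ by (C1) and the PBH test. Consequently, by (C3), there are $q$ pairs $(h_k,f_k)$ such that
\begin{displaymath}
\hat B=\big(WB,\ (\Lambda+h_1I)^{-1}WBf_1,\ \cdots,\ (\Lambda+h_qI)^{-1}WBf_q\big)
\end{displaymath}
has rank $\nu$. Let $S_\epsilon$ be the block diagonal matrix whose $\ell$th block is the row with entries $\binom{n_\ell-1}{k-1}\epsilon^{n_\ell-k}$, $k=1,\cdots,n_\ell$. The proposed protocol is (\ref{eq:protocol}) with
\begin{equation}\label{eq:design}
H=-\diag(h_1,\cdots,h_q),\quad C=(f_1,\cdots,f_q),\quad
\begin{pmatrix}K\\G\end{pmatrix}=\kappa\hat B^+S_\epsilon P,\quad \epsilon=\kappa^2 .
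\end{equation}
The gain is real, since conjugation permutes the rows of $\hat B$ and of $S_\epsilon P$ in the same way.

\begin{thm}\label{thm:suff}
Assume (C1)--(C3). For each class $\mathcal U(N,T,\mu,\bar\alpha)$ there is $\kappa^*>0$ such that, for $0<\kappa\le\kappa^*$, the protocol (\ref{eq:design}) solves the consensus problem under every topology in the class. Moreover, $\eta_i(t)\to0$ and $x_i(t)-e^{At}x^*\to0$ exponentially, where $x^*$ depends on the initial states and the topology but not on $i$.
\end{thm}
\begin{IEEEproof}
Let $\kappa\le1$. The letter $c$ denotes positive constants which are independent of $\kappa$ and of the topology in the class.

Let $X$ have the columns $(A_0+h_kI)^{-1}PBf_k$, so that $A_0X-XH=PBC$. Then $w_i=Px_i+X\eta_i$ satisfies
\begin{displaymath}
\dot w_i=A_0w_i+(PB,\ X)v_i,\qquad v_i=\begin{pmatrix}K\\G\end{pmatrix}\zeta_i .
\end{displaymath}
The last rows of the blocks of $(PB,\ X)$ form $\hat B$. Denote by $w_{i,\ell k}$ the $k$th entry of block $\ell$, and set
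\begin{displaymath}
y_{i,\ell k}=\epsilon^{n_\ell-k}e^{-\jmath\omega_\ell t}w_{i,\ell k},\qquad
s_{i,\ell}=\sum_{k=1}^{n_\ell}\binom{n_\ell-1}{k-1}y_{i,\ell k}.
\end{displaymath}
Thus $s_i=e^{-\Lambda t}S_\epsilon w_i$, and
\begin{displaymath}
v_i=\kappa\hat B^+\sum_j\alpha_{ij}\big(e^{\Lambda t}(s_j-s_i)-S_\epsilon X(\eta_j-\eta_i)\big),\qquad \|v_i\|\le c\kappa([s]+[\eta]).
\end{displaymath}
Since $\hat B\hat B^+=I_\nu$, it follows that
\begin{align*}
\dot y_{i,\ell k}&=\epsilon y_{i,\ell,k+1}+O(\epsilon\|v_i\|),\qquad k<n_\ell,\\
\dot y_{i,\ell n_\ell}&=\kappa\sum_j\alpha_{ij}(s_{j,\ell}-s_{i,\ell})+O(\kappa[\eta]).
\end{align*}
Let $\tilde y_i$ collect the entries with $k<n_\ell$, and eliminate $y_{i,\ell n_\ell}$ by means of $s_{i,\ell}$. This gives
\begin{align*}
\dot s_i&=\kappa\sum_j\alpha_{ij}(s_j-s_i)+d^1_i, & [d^1]&\le c\big(\epsilon[s]+\epsilon[\tilde y]+\kappa[\eta]\big),\\
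\dot{\tilde y}_i&=\epsilon H_0\tilde y_i+d^2_i, & [d^2]&\le c\epsilon\big([s]+[\eta]\big),\\
\dot\eta_i&=H\eta_i+d^3_i, & [d^3]&\le c\kappa\big([s]+[\eta]\big),
\end{align*}
where $H_0$ consists of the companion matrices of $(\lambda+1)^{n_\ell-1}$. In particular, $\|e^{\epsilon H_0t}\|\le ce^{-\epsilon t/2}$.

Let $\beta=\frac12\min\{\gamma\kappa,\epsilon/2,h_1,\cdots,h_q\}$. Let $m_s,m_y,m_\eta$ be the maxima of $e^{\beta t}[s]$, $e^{\beta t}[\tilde y]$, $e^{\beta t}[\eta]$ over an interval $[0,t']$, and let $m_0=[s(0)]+[\tilde y(0)]+[\eta(0)]$. Variation of constants, Lemma \ref{lem:first} and $\epsilon=\kappa^2$ yield
\begin{align*}
m_s&\le cm_0+c\kappa(m_s+m_y)+cm_\eta,\\
m_y&\le cm_0+c(m_s+m_\eta),\\
m_\eta&\le cm_0+c\kappa(m_s+m_\eta).
\end{align*}
For small $\kappa$, the last two inequalities give $m_\eta\le cm_0+c\kappa m_s$ and $m_y\le cm_0+cm_s$. The first then gives $m_s\le cm_0+c\kappa m_s$. Hence, for $\kappa$ below some $\kappa^*$, all three maxima are bounded independently of $t'$.

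Therefore $[w]$, $[\eta]$ and $v_i$ decay exponentially, and so do $[Px]$, $\eta_i$ and $u_i$. The component of $x_i$ in the stable subspace of $A$ is driven by $u_i$ and decays as well. Thus $[x]\to0$ exponentially. Finally, let $\Pi$ be the spectral projection of $A$ for the imaginary axis. Since $e^{\pm At}\Pi$ grows at most polynomially, the last claim holds with $x^*=\Pi x_1(0)+\int_0^\infty e^{-At}\Pi Bu_1(t)\,dt$.
\end{IEEEproof}

\subsection{Agents with an Unactuated Direction}
The topologies which prevent a consensus are assembled from the following pieces.

\begin{Def}
Let one of $N$ agents be designated as the leader. An \emph{$(N,T,\tau)$-round} is a finite sequence of graphs, each held for a time of at least $\tau$, with total duration at most $T$. In each graph, every agent listens to at most one agent, with weight one. The leader never listens, and it is a root of the union graph.
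\end{Def}

An infinite concatenation of such rounds is admissible, because every interval of length $2T$ contains a complete round. From now on the leader starts at zero, and hence stays at zero. The transition matrix of a round refers to the states of the remaining agents.

It will be shown that the failure of (C3) produces a skew-symmetric $J\in\mathbb R^{r\times r}$, a matrix $\Psi$ of full row rank, and a unit vector $\phi$ such that
\begin{equation}\label{eq:blind}
\Psi\bar A=J\Psi,\qquad \phi^T\Psi M=0,
\end{equation}
and $\phi$ is cyclic, that is, $\phi,J\phi,\cdots,J^{r-1}\phi$ span $\mathbb R^r$. The vector $e^{-Jt}\Psi\xi_i$ is then constant while agent $i$ does not listen. While the agent listens, the velocity of this vector is orthogonal to the rotating direction $\phi(t)=e^{-Jt}\phi$. The next lemma is used to turn this restriction into a profitable choice of neighbors. Its constant does not depend on the matrices $Y_k$, which will contain the gain.

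\begin{lem}\label{lem:select}
Let $r,D\ge1$ and $Q=r^2D+1$. Let $\phi_1,\cdots,\phi_Q\in\mathbb R^r$ be unit vectors, any $r$ of which are linearly independent. There is $\delta>0$ with the following property. Let $\mathcal P\subset\mathbb R^r$ be a $\delta$-net, let $\mathcal C\subset\mathbb R^D$ be a finite set containing $0$, and let $\bar c_p$, $p\in\mathcal P$, be points of the convex hull of $\mathcal C$. Let $Y_1,\cdots,Y_Q\in\mathbb R^{r\times D}$ satisfy
\begin{equation}\label{eq:flat}
\max_{c\in\mathcal C}|\phi_k^TY_kc|\le\delta\Gamma_k,\qquad\text{where }\ \Gamma_k=\max_{c\in\mathcal C}\|Y_kc\| .
\end{equation}
Then there are an index $k$ and a point $p\in\mathcal P$ such that
\begin{displaymath}
\max_{c\in\mathcal C}p^TY_k(c-\bar c_p)\ge\delta\Gamma_k .
\end{displaymath}
\end{lem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

For use in Section \ref{sec:ext}, the matrix $M$ may depend on time in the following lemma.

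\begin{lem}\label{lem:array}
Let $J$ be skew-symmetric with a cyclic unit vector $\phi$, and let $D\ge1$. There are $N$ and $\tau$, depending only on $(J,\phi,D)$, with the following property. Consider any system (\ref{eq:closed}) with $\xi_i\in\mathbb R^D$ and locally bounded measurable $M(t)$ which satisfies (\ref{eq:blind}) for some constant $\Psi$ of full row rank.
\begin{itemize}
\item[(a)] There are a sequence of $(N,7,\tau)$-rounds and a solution with the leader at zero which does not tend to zero.
\item[(b)] If $M$ is constant and $F=\bar A-M$ is Hurwitz, they can be chosen so that the solution grows exponentially in the number of rounds.
\end{itemize}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the network.} The analytic curve $\phi(t)$ lies in no proper subspace of $\mathbb R^r$, so it meets each proper subspace for only finitely many $t\in[1,2]$. Hence $t_1,\cdots,t_Q\in[1,2]$ can be chosen successively so that any $r$ of the vectors $\phi_k=\phi(t_k)$ are independent. Take $\delta$ from Lemma \ref{lem:select}, a $\delta$-net $\mathcal P$, an integer $R\ge(|\mathcal P|+1)/\delta$, and $\tau\in(0,1]$ with $9\tau\|J\|\le\delta$. Put $Z=R|\mathcal P|$, and let $p_1,\cdots,p_Z$ list every point of $\mathcal P$ exactly $R$ times.

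The agents are the $N=(Z+1)^2$ pairs $(i,j)$ with $0\le i,j\le Z$, and the leader is $(0,0)$. A round has four phases:
\begin{enumerate}
\item for a time $\theta\in[1,2]$, agent $(i,j)$ listens to $(j,j)$;
\item for a time $t_k$, nobody listens;
\item for a time $a$, agent $(i,j)$ listens to $(i,i)$;
\item for a time $b-a$, agent $(i,j)$ listens to $(i,\pi(i))$.
\end{enumerate}
Listening to oneself means not listening. The parameters $\theta,k,a,b,\pi$ are chosen anew in each round. The pair $(a,b)$ belongs to
\begin{displaymath}
\mathcal D=\{(a,b):\ \tau\le a,\ \ a+\tau\le b\le3\tau\},
\end{displaymath}
and $\pi$ is a map of $\{0,\cdots,Z\}$ into itself with $\pi(0)=0$ and $\pi(\pi(i))=0$ for all $i$.

For $i\ne0$, the union graph contains the path $(\pi(i),\pi(i))\to(i,\pi(i))\to(i,i)$. So the leader reaches every diagonal agent, and by phase 1 it reaches every agent. The four phases thus form an $(N,7,\tau)$-round.

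\emph{Step 2: an invariant and a potential.} In phases 1, 3 and 4, $\dot\xi_{ij}$ equals $(\bar A-M)\xi_{ij}$ plus a term which depends on only one of $i$ and $j$. Hence, in all four phases, $\xi_{ij}-\xi_{i0}-\xi_{0j}+\xi_{00}$ solves a homogeneous linear equation. Choose $\xi_{ij}(0)=\xi_{0j}(0)$, with $\xi_{00}(0)=0$ and $\Psi\xi_{0j}(0)=p_j$ for $j\ge1$. Then
\begin{equation}\label{eq:sep}
\xi_{ij}(t)=\xi_{i0}(t)+\xi_{0j}(t)\qquad\text{for all } t.
\end{equation}
Define
\begin{displaymath}
V(t)=\sum_{i=1}^Zp_i^Te^{-Jt}\Psi\xi_{ii}(t),\qquad V(0)=Z .
\end{displaymath}
The diagonal agents listen only in phase 4, so $V$ is constant in the other phases.

Consider a round which starts at time $t_0$. Put $t_*=t_0+\theta$, $c_j=\xi_{0j}(t_*)$ and $\tilde p=e^{Jt_*}p$. Note that $c_0=0$. By (\ref{eq:sep}), the difference $\xi_{i,\pi(i)}-\xi_{ii}$ equals $c_{\pi(i)}-c_i$ at time $t_*$. It evolves by $\bar A$ in phase 2, and by $\bar A-M$ in \emph{both} phases 3 and 4. Let $\Phi_k(\sigma)$ be the transition matrix of $\bar A-M(t)$ from $t_*+t_k$ to $t_*+t_k+\sigma$. The increment of $V$ over the round is then
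\begin{equation}\label{eq:dV}
\Delta V=\sum_{i=1}^Z\tilde p_i^{\,T}\,Y_k(a,b)\,(c_{\pi(i)}-c_i),
\end{equation}
where
\begin{displaymath}
Y_k(a,b)=\int_a^be^{-J(t_k+\sigma)}\Psi M(t_*+t_k+\sigma)\Phi_k(\sigma)e^{\bar At_k}\,d\sigma .
\end{displaymath}

\emph{Step 3: choice of the durations.} For each $k$, let $(a_k,b_k)\in\mathcal D$ maximize $\max_j\|Y_k(a,b)c_j\|$. Call the maximum $\Gamma_k$, and put $Y_k=Y_k(a_k,b_k)$. Every point of $[\tau,3\tau]$ is at distance at least $\tau$ from one of the two endpoints. So an integral between any two points of this interval is a signed sum of at most three integrals with limits in $\mathcal D$. Therefore
\begin{equation}\label{eq:three}
\|Y_k(\sigma,\sigma')c_j\|\le3\Gamma_k,\qquad \sigma,\sigma'\in[\tau,3\tau].
\end{equation}
Let $y(\sigma)=Y_k(a_k,\sigma)c_j$. Then $y(a_k)=0$, and $\phi(t_k+\sigma)^T\dot y(\sigma)=0$ by (\ref{eq:blind}). Integration by parts and (\ref{eq:three}) give
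\begin{displaymath}
|\phi(t_k+b_k)^Ty(b_k)|=\Big|\int_{a_k}^{b_k}\dot\phi(t_k+\sigma)^Ty(\sigma)\,d\sigma\Big|\le6\tau\|J\|\Gamma_k .
\end{displaymath}
Also $\|\phi(t_k+b_k)-\phi_k\|\le3\tau\|J\|$ and $\|y(b_k)\|\le\Gamma_k$. Hence $|\phi_k^TY_kc_j|\le9\tau\|J\|\Gamma_k\le\delta\Gamma_k$, which is (\ref{eq:flat}) for $\mathcal C=\{c_0,\cdots,c_Z\}$.

\emph{Step 4: choice of $k$ and $\pi$.} For $p\in\mathcal P$, let $\bar c_p$ be the mean of the $R$ vectors $c_i$ with $p_i=p$. Apply Lemma \ref{lem:select} to the rotated net $e^{Jt_*}\mathcal P$, attaching $\bar c_p$ to $\tilde p$. Use the resulting index $k$ and the durations $(a_k,b_k)$. For each $p\in\mathcal P$, let $j_p$ maximize $\tilde p^{\,T}Y_kc_j$ over $0\le j\le Z$. If $\pi(i)=j_{p_i}$ were used for all $i\ge1$, the right side of (\ref{eq:dV}) would be
\begin{displaymath}
R\sum_{p\in\mathcal P}\max_j\tilde p^{\,T}Y_k(c_j-\bar c_p)\ge R\delta\Gamma_k,
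\end{displaymath}
because every summand is nonnegative and one of them is at least $\delta\Gamma_k$.

To secure connectivity, set $\pi(i)=0$ for $i\in\{0\}\cup\{j_p:p\in\mathcal P\}$, and keep $\pi(i)=j_{p_i}$ for the other $i$. Then $\pi(\pi(i))=0$ for all $i$. At most $|\mathcal P|$ terms of (\ref{eq:dV}) are changed, each by at most $\Gamma_k$. Thus
\begin{equation}\label{eq:gain}
\Delta V\ge(R\delta-|\mathcal P|)\Gamma_k\ge\Gamma_k\ge0 .
\end{equation}
Whatever $\theta$ is used, $V\ge Z$ at the end of every round. This proves (a).

\emph{Step 5: choice of $\theta$.} Now let $M$ be constant and $F$ be Hurwitz, so that $Y_k(a,b)$ is the same in every round. Two comparisons of seminorms are made. Each uses the fact that, in finite dimension, a seminorm dominates a positive multiple of any seminorm which vanishes on its kernel.

First, suppose that $Y_k(a,b)c=0$ for all $(a,b)\in\mathcal D$. Since
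\begin{displaymath}
\frac{d}{d\sigma}\big(e^{-J\sigma}\Psi e^{F\sigma}\big)=-e^{-J\sigma}\Psi Me^{F\sigma},
\end{displaymath}
the analytic function $e^{-J\sigma}\Psi e^{F\sigma}e^{\bar At_k}c$ is constant on $[\tau,3\tau]$, and hence everywhere. It tends to zero as $\sigma\to\infty$, and its value at $\sigma=0$ is $e^{Jt_k}\Psi c$. So $\Psi c=0$. Consequently, there is $\gamma_1>0$ such that $\Gamma_k\ge\gamma_1\max_j\|\Psi c_j\|$ for all $k$ and all rounds.

Second, put $z=\xi_{jj}(t_0)$ and $z'=\xi_{j0}(t_0)$. By (\ref{eq:sep}) and the form of phase 1,
\begin{displaymath}
\Psi c_j=e^{J\theta}\Psi z-\Psi e^{F\theta}z'.
\end{displaymath}
If this expression vanishes for all $\theta\in[1,2]$, it vanishes identically, and letting $\theta\to\infty$ gives $\Psi z=0$. Hence $\max_{\theta\in[1,2]}\|\Psi c_j\|\ge\gamma_2\|\Psi z\|$, with $\gamma_2>0$ independent of $(z,z')$.

Some $j$ satisfies $\|\Psi\xi_{jj}(t_0)\|\ge V(t_0)/Z$. Choose the maximizing $\theta$ for this $j$, and then carry out Steps 3 and 4. By (\ref{eq:gain}), each round multiplies $V$ by at least $1+\gamma_1\gamma_2/Z$. This proves (b).
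\end{IEEEproof}

\subsection{Exponentially Unstable Agents}
Five agents are enough when (C2) fails.

\begin{lem}\label{lem:unstable}
Let $\bar A$ have an eigenvalue $\lambda$, and let $T>0$ satisfy $e^{T\operatorname{Re}\lambda}>3$. For every constant $M$ and every $k\ge1$, some sequence of $k$ $(5,T,T/2)$-rounds has a transition matrix of norm at least $(e^{T\operatorname{Re}\lambda}/3)^k$.
\end{lem}
\begin{IEEEproof}
Number the agents $0,\cdots,4$, with leader $0$. During the first half of an interval of length $T$, agent 1 listens to $i\in\{0,3\}$ and agent 2 listens to $j\in\{0,4\}$. During the second half, agent 3 listens to 2 and agent 4 listens to 1. Let $\Phi_{ij}$ be the transition matrix. In the first half, $i$ affects only agent 1 and $j$ affects only agent 2. Therefore
\begin{displaymath}
\Phi_{34}=\Phi_{30}+\Phi_{04}-\Phi_{00}.
\end{displaymath}
The three choices on the right are rounds. Their union graphs contain, respectively, the path $0\to2\to3\to1\to4$, the path $0\to1\to4\to2\to3$, and the paths $0\to1\to4$ and $0\to2\to3$. Under the choice $(3,4)$, nobody listens to the leader. Four equal states then remain equal and evolve by $\bar A$, so $\|\Phi_{34}^k\|\ge e^{kT\operatorname{Re}\lambda}$. Expanding $\Phi_{34}^k$ into $3^k$ signed products proves the claim.
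\end{IEEEproof}

\subsection{Necessary and Sufficient Condition}
So far the unfavorable topology has depended on the protocol. The next theorem removes this dependence.

\begin{thm}\label{thm:nec}
Given $(A,B)$ and $q$, suppose that one of (C1)--(C3) fails. Then there is one admissible topology under which no protocol of order $q$, with or without exchange, solves the consensus problem. In this topology every agent listens to at most one agent at a time, with weight one.
\end{thm}
\begin{IEEEproof}
If (C1) fails, some left eigenvector $\psi^T$ of $A$, with an eigenvalue of nonnegative real part, satisfies $\psi^TB=0$. Then $\psi^T(x_i-x_j)$ does not decay under any input, and a fixed graph with two agents and one edge suffices.

Now suppose that (C2) or (C3) fails. Regard a protocol with exchange as a point $(C,H,\bar K)$ of a Euclidean space. Let $\mathcal H$ be the open set of protocols for which $\bar A-M$ is Hurwitz.

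First, it is shown that there are $N,T,\tau$ such that, for every protocol in $\mathcal H$, suitable products of transition matrices of $(N,T,\tau)$-rounds grow exponentially. If (C2) fails, this is Lemma \ref{lem:unstable}, since every eigenvalue of $A$ is an eigenvalue of $\bar A$.

Suppose that (C3) fails. Let $\Omega_A$ be the set of real $\omega$ such that $\jmath\omega$ is an eigenvalue of $A$, and put
\begin{displaymath}
\mathcal E=\bigoplus_{\omega\in\Omega_A}\ker(\bar A^T-\jmath\omega I).
\end{displaymath}
Every right eigenvector of $A$, extended by zeros, is a right eigenvector of $\bar A$. So $\dim\mathcal E\ge\nu$. By the triangular form of $\bar A$, every $z=(\psi^T,\chi^T)^T\in\mathcal E$ has $\psi^T$ in the row space of $W$. Hence the map $z\mapsto(B^T\psi,\chi)$ has rank at most $\rank(WB)+q<\nu$ on $\mathcal E$. Its kernel is nonzero and invariant under conjugation, so it contains a real vector $z\ne0$. By (\ref{eq:AM}), $z^TM=0$ for every $\bar K$.

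Write $z=\sum_{\omega\in\Omega}z_\omega$ as a sum of nonzero eigenvectors of $\bar A^T$, where $\Omega=-\Omega\subseteq\Omega_A$ and $z_{-\omega}=\overline{z_\omega}$. Let $\Psi$ have the row $z_0^T$ if $0\in\Omega$, and the rows $2\operatorname{Re}z_\omega^T$ and $2\operatorname{Im}z_\omega^T$ for each positive $\omega\in\Omega$. These rows are independent. Let $J$ have the corresponding diagonal blocks $0$ and $\left(\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right)$, and let $\phi$ be the normalization of the vector with the corresponding blocks $1$ and $(1,0)^T$. Then $\phi$ is cyclic and $\phi^T\Psi$ is a multiple of $z^T$, so (\ref{eq:blind}) holds.

The pair $(J,\phi)$ depends only on $\Omega$, for which there are finitely many possibilities. Apply Lemma \ref{lem:array}(b), with $D=n+q$, to each of them. Take the largest $N$ and the smallest $\tau$, and let any surplus agents listen to the leader. This proves the first claim.

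Next, add one more agent, called the probe, and consider only rounds in which it listens to the leader throughout. For a fixed protocol in $\mathcal H$, the transition matrices of these rounds form a bounded set. By the first claim and Lemma \ref{lem:BW}, some finite sequence $w$ of rounds has a transition matrix with $\rho(\Phi_w)>1$. By continuity, $\rho(\Phi_w)$ stays above a number greater than one on a compact neighborhood of that protocol. Countably many such neighborhoods cover $\mathcal H$. List them, with their sequences, as $(\mathcal K_l,w_l)$, $l=1,2,\cdots$, in such a way that each pair occurs infinitely often.

The topology consists of $k_1$ repetitions of $w_1$, then $k_2$ repetitions of $w_2$, and so on. Let $\Phi$ be the transition matrix of the first $l-1$ groups. It is invertible and continuous in the protocol. Hence $k_l\ge1$ can be chosen so that
\begin{displaymath}
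\|\Phi_{w_l}^{k_l}\Phi\|\ge\rho(\Phi_{w_l})^{k_l}/\|\Phi^{-1}\|\ge l\qquad\text{on }\mathcal K_l .
\end{displaymath}
The resulting topology is admissible. For a protocol in $\mathcal H$, its transition matrix is unbounded in time, so some solution with the leader at zero is unbounded. For a protocol outside $\mathcal H$, the state of the probe evolves by the non-Hurwitz matrix $\bar A-M$. In both cases the consensus problem is not solved.
\end{IEEEproof}

The main result now follows.

\begin{thm}\label{thm:main}
For any pair $(A,B)$ and any integer $q\ge0$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $N$ and every admissible topology on $N$ agents, some protocol of order $q$ with exchange solves the consensus problem.
\item[(ii)] For every class $\mathcal U(N,T,\mu,\bar\alpha)$, one protocol (\ref{eq:protocol}) of order $q$ solves the consensus problem exponentially under all topologies in the class.
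\item[(iii)] $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $q\ge\nu-\rank(WB)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Theorem \ref{thm:suff} gives (iii)$\Rightarrow$(ii). Every admissible topology lies in some class $\mathcal U$, so (ii)$\Rightarrow$(i). Theorem \ref{thm:nec} gives (i)$\Rightarrow$(iii).
\end{IEEEproof}

\begin{cor}\label{cor:static}
Every admissible topology admits a static consensus protocol $u_i=K\zeta_i$ if and only if (C2) holds and $WB$ has full row rank. For a stabilizable single-input pair, this is the case if and only if $\det(\lambda I-A)=\lambda^kg(\lambda)$ for some $k\ge0$ and some polynomial $g$ with no root in the closed right half-plane.
\end{cor}
\begin{IEEEproof}
Take $q=0$ in Theorem \ref{thm:main}, and note that (C2) and $\rank(WB)=\nu$ imply (C1). For a stabilizable single-input pair, each imaginary eigenvalue has one Jordan block, and $\rank(WB)=\min\{\nu,1\}$. So the rank condition means $\nu\le1$. Since nonzero imaginary eigenvalues occur in pairs, this says that zero is the only possible imaginary eigenvalue.
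\end{IEEEproof}

\begin{rem}
For protocols (\ref{eq:protocol}), Theorem \ref{thm:nec} remains true if Definition \ref{def:cons} asks only for $[x]\to0$. Indeed, remove the unobservable part of the pair $(H,BC)$, which does not affect $x$. Then $\xi_i-\xi_j$ is the state of an observable time-invariant system with input $\zeta_i-\zeta_j$ and output $x_i-x_j$. Both tend to zero, and hence so does the state. Adding decoupled stable states restores the order $q$.
\end{rem}

\section{Extensions to Absolute Feedback and Time-Varying Gains}\label{sec:ext}
The state-feedback protocol of \cite{Cheng13} has the form
\begin{equation}\label{eq:abs}
u_i=K_1x_i+K_2\zeta_i .
\end{equation}
The gain $K_1$ determines the motion of the group after agreement. All usable choices of $K_1$ can now be listed.

\begin{cor}
Let $(A,B)$ be a stabilizable single-input pair, and fix $K_1$. Every admissible topology admits a gain $K_2$ for which (\ref{eq:abs}) solves the consensus problem if and only if all nonzero eigenvalues of $A+BK_1$ have negative real parts.
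\end{cor}
\begin{IEEEproof}
Apply Corollary \ref{cor:static} to the stabilizable pair $(A+BK_1,B)$.
\end{IEEEproof}

In \cite{Cheng13}, zero is a simple eigenvalue of $A+BK_1$, and the limit is stationary. For controllable single-input agents, the same protocol structure can therefore also produce polynomial group motions of degree up to $n-1$, with $K_2$ depending on the network bounds. It cannot guarantee a sustained oscillation of the group under all admissible topologies.

A time-varying gain, such as a slowly decreasing one, does not remove the rank condition either, provided that it is chosen before the topology.

\begin{thm}
Suppose that $\rank(WB)<\nu$. There are $N$ and $\tau>0$, depending only on $(A,B)$, with the following property. For every locally bounded measurable gain $K(t)$, the protocol $u_i=K(t)\zeta_i$ fails to solve the consensus problem under some admissible topology with $N$ agents, unit weights, dwell time at least $\tau$ and window $14$.
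\end{thm}
\begin{IEEEproof}
For $q=0$, the construction in the proof of Theorem \ref{thm:nec} gives $(J,\Psi,\phi)$ with $\Psi A=J\Psi$ and $\phi^T\Psi B=0$. Apply Lemma \ref{lem:array}(a) with $\bar A=A$ and $M(t)=BK(t)$.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec:ex}
\subsection{Example One}
The aircraft model used in \cite{Cheng13} is
\begin{displaymath}
A=\begin{pmatrix}0&1&0&0\\-4&-4&0&0\\0&0&0&1\\6&0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\3\\0\\-1\end{pmatrix}.
\end{displaymath}
Its characteristic polynomial is $\lambda^2(\lambda+2)^2$. The rows of $P$ can be taken as $P_1=(-9/2,-3/2,1,0)$ and $P_2=W=(6,3/2,0,1)$. Since $WB=7/2$, one has $q^*=0$, and (\ref{eq:design}) becomes
\begin{displaymath}
u_i=\tfrac{2}{7}\kappa\,(\kappa^2P_1+P_2)\,\zeta_i .
\end{displaymath}
Under any admissible topology and for sufficiently small $\kappa$, the aircraft agree on altitude and on a constant climb rate without any absolute measurement.

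\subsection{Example Two}
Consider the fully actuated mechanical agent $\ddot z_i=-Sz_i+u_i$, where $z_i\in\mathbb R^m$ and $S$ is symmetric and positive semidefinite. The left eigenvectors of $A$ are $(\jmath\omega v^T,v^T)$ with $Sv=\omega^2v$. Hence $\nu=m+\rank S$ and $\rank(WB)=m$, so $q^*=\rank S$. Exactly one internal state is needed for each oscillatory mode.

For the harmonic oscillator $m=S=1$, there is thus an admissible directed topology under which every static gain fails, although a static gain works under admissible undirected topologies \cite{Su12}. Write $\zeta_i=(\zeta_{i,1},\zeta_{i,2})^T$ for the position and velocity parts. With $h_1=f_1=1$, the minimal-order protocol (\ref{eq:design}) is
\begin{displaymath}
\dot\eta_i=-\eta_i-2\kappa\zeta_{i,1},\qquad u_i=\eta_i+\kappa(\zeta_{i,1}+\zeta_{i,2}).
\end{displaymath}

\subsection{Example Three}
The condition is not merely a count of inputs. Let
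\begin{displaymath}
J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad b_0=\begin{pmatrix}0\\1\end{pmatrix},\quad
A=\begin{pmatrix}J_0&I_2\\0&J_0\end{pmatrix},\quad B=\begin{pmatrix}I_2&0\\0&b_0\end{pmatrix}.
\end{displaymath}
This controllable agent has four states, three independent inputs and $\nu=2$. Its left eigenvectors involve only the last two states, so $\rank(WB)=1$ and $q^*=1$. With the two-input matrix $B=(0,\ I_2)^T$ instead, $q^*=0$ and a static gain suffices.

\section{Conclusion}\label{sec:con}
For identical linear time-invariant protocols driven by relative states, this paper determines when uniform joint quasi-strong connectivity is enough for consensus. The agent has to be stabilizable and free of exponentially unstable modes, and the least protocol order is $\nu-\rank(WB)$. Below this order, neither complete knowledge of the switching signal nor the exchange of internal states can guarantee a consensus. The size of the network in Lemma \ref{lem:array} comes from a compactness argument and is not explicit. The smallest such network, nonlinear or agent-dependent protocols, and discrete-time agents are not addressed here.

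\section*{Appendix: Proof of Lemma \ref{lem:first}}
Let $k=\lceil1/\kappa\rceil$ and $\Theta=kT$, so that $T\le\kappa\Theta\le2T$. An interval of length $\Theta$ consists of $k$ windows. Each window has a rooted spanning tree whose edges have integrated weight at least $\mu$. There are $N^{N-1}$ rooted trees on $N$ nodes, so one tree occurs in at least $kN^{1-N}$ windows. Its edges satisfy $\kappa\int\alpha_{ij}\ge\mu N^{1-N}$ over the interval.

The transition matrix $\Phi$ of $-\kappa L(t)$ over the interval is stochastic. Since $N\bar\alpha I-L(t)\ge(\alpha_{ij}(t))\ge0$ entrywise, the Peano--Baker series gives
\begin{displaymath}
\Phi\ge e^{-\kappa N\bar\alpha\Theta}\Big(I+\kappa\int(\alpha_{ij}(t))\,dt\Big).
\end{displaymath}
Hence the diagonal entries of $\Phi$, and the entries belonging to the tree, are at least $\beta_0=e^{-2N\bar\alpha T}\min\{1,\mu N^{1-N}\}$.

Among $N^2$ consecutive intervals, some node is the root of the selected tree at least $N$ times. Consider the set of nodes reached from this node through entries of size at least $\beta_0$, using one entry per interval. This set never shrinks. It grows in each interval in which the node is the root, until it contains all nodes. So the transition matrix over the $N^2$ intervals has a column with all entries at least $\beta_0^{N^2}$, and it contracts $[\cdot]$ by the factor $1-\beta_0^{N^2}$. No stochastic matrix increases $[\cdot]$, and $N^2\Theta\le2N^2T/\kappa$. The claim follows with $c_0=(1-\beta_0^{N^2})^{-1}$ and $\gamma=(\ln c_0)/(2N^2T)$. $\blacksquare$

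\section*{Appendix: Proof of Lemma \ref{lem:select}}
Suppose that there are counterexamples for a sequence $\delta\to0$. In a counterexample all $\Gamma_k$ are positive, because the conclusion is trivial when $\Gamma_k=0$. Rescale each $Y_k$ so that $\Gamma_k=1$, and define
\begin{displaymath}
g_k(p)=\max_{c\in\mathcal C}p^TY_kc,\qquad p\in\mathbb R^r .
\end{displaymath}
The function $g_k$ is nonnegative, positively homogeneous of degree one and $1$-Lipschitz. Its maximum on the unit sphere is one. By (\ref{eq:flat}), $|g_k(p+t\phi_k)-g_k(p)|\le\delta|t|$ for all real $t$. The failure of the conclusion means that
\begin{displaymath}
0\le g_k(p)-p^TY_k\bar c_p<\delta\qquad\text{for all } k \text{ and all } p\in\mathcal P .
\end{displaymath}

The space $\mathbb R^{r\times D}$ has dimension $rD$. So, for every set $I$ of $rD+1$ indices, there are numbers $\lambda_k$ with $\sum_{k\in I}|\lambda_k|=1$ and $\sum_{k\in I}\lambda_kY_k=0$. Then $|\sum_{k\in I}\lambda_kg_k|\le\delta$ on $\mathcal P$, and hence $|\sum_{k\in I}\lambda_kg_k|\le2\delta$ on the unit sphere.

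By the Arzel\`a--Ascoli theorem, pass to a subsequence along which all $g_k$ converge locally uniformly and the coefficients for all the finitely many sets $I$ converge. The limits, still denoted by $g_k$, have two properties:
\begin{enumerate}
\item each $g_k$ is nonzero, nonnegative, Lipschitz, positively homogeneous of degree one, and invariant under translation along $\phi_k$;
\item any $rD+1$ of them are linearly dependent.
\end{enumerate}

Let $\hat g_k$ be the Fourier transform of $g_k$ as a tempered distribution. By the translation invariance, its support lies in the hyperplane $\phi_k^\perp$. The support contains a point $\vartheta_k\ne0$. Otherwise $g_k$ would be a polynomial, hence linear by homogeneity, and hence zero by nonnegativity. For $r=1$ this is already a contradiction, so let $r\ge2$.

A nonzero vector is orthogonal to at most $r-1$ of the vectors $\phi_k$. Choose an index $k_1$, and discard all indices $k$ with $\phi_k\perp\vartheta_{k_1}$, including $k_1$ itself. Choose $k_2$ among the remaining indices, and continue in the same way. Since $Q>(r-1)rD$, this produces $k_1,\cdots,k_{rD+1}$ such that $\vartheta_{k_i}$ lies in the support of $\hat g_{k_i}$, but not in the support of $\hat g_{k_j}$ for any $j>i$.

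By property 2, some nontrivial combination $\sum_i\lambda_i\hat g_{k_i}$ vanishes. Let $i$ be the first index with $\lambda_i\ne0$. In a neighborhood of $\vartheta_{k_i}$ the combination equals $\lambda_i\hat g_{k_i}$, which is not zero there. This contradiction proves the lemma. $\blacksquare$

\end{document}
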